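# Limits on counting weak components in principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The consistency theory for the fiducial distribution of the number of components in principal component regression requires that number to be $o(\log n)$. This paper asks how fast it can grow, for any method, when the response depends on population components. The design is Gaussian, with dimension between $2n$ and a power of $n$. Its covariance is the identity plus $n^{o(1)}$ spikes, none above the spectral detection threshold. We show that the response can still reveal how many components enter the regression, up to a sharp limit. The limit concerns locally uniform inference at regular configurations, in which the spikes have comparable size, are not too close to each other or to the threshold, and have coefficients that are not too small. To first order, the largest count that can be certified is $(\log n)^2/(12\pi^2)$. If the spikes are at most a fixed fraction $b<1$ of the threshold, it is $\log n/\{4\mu(b)\}$, where $\mu$ is the Grötzsch modulus. The second limit also applies to top-down models.

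**Keywords and phrases:** Hyperbolic capacity, lower bounds, model dimension selection, spiked covariance.

## 1. Introduction

Consider the linear model $y=X\beta+\sigma u$, where $X$ is an $n\times p$ design, $\sigma>0$, and $u\sim N(0,I_n)$ is independent of $X$. Principal component (PC) regression assumes that only $k_0$ PCs affect the response. Wu, Hannig and Lee (2021) constructed a fiducial probability function for $k_0$. Their Theorem 4.1 states that it concentrates on the truth when $k_0=o(\log n)$ and every smaller model misses a signal of squared length much larger than $k_0\log p$.

Their response is generated by the PCs of the sample, so $\beta$ changes with the observed design. This paper studies how far such a result can go for independent observations from a fixed population. Our lower bounds concern the population model and do not contradict their theorem.

The model is as follows. Let $2n\le p\le n^{C_0}$ and $\tau=\sqrt{p/n}$. The rows of $X$ are i.i.d. $N(0,\Sigma)$, and

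$$
\Sigma=I+\tau\sum_{i=1}^m\omega_iv_iv_i^T,\qquad y=\sum_{i=1}^m a_i\frac{Xv_i}{\sqrt{\ell_i}}+\sigma u,\qquad \ell_i=1+\tau\omega_i. \tag{1}
$$

The $v_i$ are unknown orthonormal vectors, and the *strengths* $\omega_i\in(0,1]$ are distinct. We assume $m\le M_n$ for a fixed sequence with $(\log n)^3\le M_n=n^{o(1)}$. Component $i$ explains a fraction $w_i=a_i^2/\mathrm{Var}(y_1)$ of the variance. It is *active* if $w_i>0$, and $k_0$ is the number of active components. These are the relevant components of Helland (1990).

Write $\mathcal M$ for this class of models, and $\mathcal M_0$ for the subclass in which all spikes are active. Models in $\mathcal M_0$ obey the top-down rule of Wu *et al.* (2021): the response uses exactly the first $k_0$ PCs. The class $\mathcal M$ drops this rule, as their concluding section proposes.

A spike separates from the sample spectrum only if $\omega_i>1$ (Baik *et al.*, 2005; Paul, 2007). Eigenvalue criteria (Bai *et al.*, 2018) and pole counting (Abi Younes *et al.*, 2025) count spikes above this threshold. Below it, the eigenvalues of the design cannot consistently detect a fixed number of fixed spikes (Onatski *et al.*, 2014).

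Such spikes do affect the sample eigenvectors (Bloemendal *et al.*, 2016; Noiry, 2021), and the response gives access to this effect. The closest statistical work is by Verzelen and Gassiat (2018) and Kong and Valiant (2018). They studied explained variance through the moments $\beta^T\Sigma^j\beta$ and obtained lower bounds by moment matching when $p/n$ grows polynomially. For linear dynamical systems, Li *et al.* (2025) showed that the sample size needed for identification grows exponentially with the order.

We are not aware of an earlier result that determines how large a value of $k_0$ can be certified in (1). This paper finds the rate and the constant. The main new tool is a prior under which the response is nearly Gaussian given the design. It allows bounded $p/n$, a growing number of spikes, and strengths that approach the threshold.

## 2. An introduction to the spectral and geometric tools

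Put $G=XX^T/\sqrt{np}$ and

$$z(t)=\tau+\tau^{-1}+t+t^{-1}=\frac{(\tau+t)(1+\tau t)}{\tau t}.$$

The Marchenko–Pastur law $F$ has density $\tau(2\pi l)^{-1}\{(z(1)-l)(l-z(-1))\}^{1/2}$ on $[z(-1),z(1)]$. For complex $|t|<1$, its Stieltjes transform and the imaginary part of that transform give

$$
\int\frac{dF(l)}{t\{z(t)-l\}}=\frac{\tau}{\tau+t},\qquad \int\frac{dF(l)}{|t\{z(t)-l\}|^2}=\frac{\tau^2}{|\tau+t|^2(1-|t|^2)}. \tag{2}
$$

We use eigenvalue rigidity in the following form.

**Theorem 2.1** (from Theorem 2.10 of Bloemendal *et al.* (2014)). *Let $\Sigma=I$, $3n/2\le p\le n^{C_0}$ and $\epsilon>0$. With probability tending to one, the eigenvalues $l_j$ of $G$ lie within $n^{-2/3+\epsilon}$ of the support of $F$, and*

$$\sup_l\big|\#\{j:l_j\ge l\}-nF[l,\infty)\big|\le n^\epsilon. \tag{3}$$

Distances between strengths are measured by $\rho(\omega,\omega')=|\omega-\omega'|/(1-\omega\omega')$. The Grötzsch modulus is

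$$\mu(b)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-b^2})}{\mathsf K(b)},\qquad \mathsf K(b)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-b^2\sin^2\theta}}.$$

**Theorem 2.2** (Tsuji (1959, Chapter III); Lehto and Virtanen (1973, Chapter II)). *Let $0<b<1$.*

*(i) The probability measure $\lambda_b$ on $[0,b]$ with density proportional to $\{\omega(b-\omega)(1-b\omega)\}^{-1/2}$ satisfies $-\int\log\rho(\omega,\omega')\,d\lambda_b(\omega')=\mu(b)$ for all $\omega\in[0,b]$.*

*(ii) The largest geometric mean of the pairwise distances $\rho$ among $N$ points of $[0,b]$ tends to $e^{-\mu(b)}$ as $N\to\infty$.*

*(iii) $\mu(b)\,\mu\{(1-b)/(1+b)\}=\pi^2/2$ and $\mu(b)<\log(4/b)$.*

## 3. Counting components through the response

Let $\nu$ put mass $w_i$ at each $\omega_i$ and the remaining mass $1-\sum_i w_i$ at $-1/\tau$. Define

$$
\hat\phi(t)=\frac{y^T\{tz(t)I-tG\}^{-1}y}{\|y\|^2},\qquad \phi_\nu(t)=\int\frac{d\nu(\omega)}{1-\omega t}.
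$$

Lemma A.1 shows that $\hat\phi$ estimates $\phi_\nu$ inside the unit disc. Each active component gives $\phi_\nu$ a pole at $1/\omega_i$, outside this region. The task is to count these poles.

A *configuration* is a list $T=(\omega_i,w_i)_{i\le k}$ of active strengths and weights, with $k\geq1$, $\omega_1>\dots>\omega_k$ and $\sum_i w_i<1$. Its *identifiability index* is

$$
\mathcal I(T)=n\min_{i\le k}w_i^2(\omega_i+\tau^{-1})^2(1-\omega_i)^3\,\Pi_i^4,\qquad \Pi_i=\prod_{j\ne i}\rho(\omega_i,\omega_j). \tag{4}
$$

The product $\Pi_i$ measures how much the other components mask component $i$.

### 3.1. Construction of an estimator

Fix $0<\epsilon<1/3$ and put $t_n=1-n^{-1/3+\epsilon}$.

1. Retain the finitely supported probability measures $\tilde\nu$ on $\{-1/\tau\}\cup(0,1]$ for which
$$|\hat\phi(t)-\phi_{\tilde\nu}(t)|\le n^{2\epsilon-1/2}(1-|t|)^{-5/2}\quad\text{for all }|t|\le t_n. \tag{5}$$
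2. Let $\hat k_\epsilon$ be the smallest number of atoms in $(0,1]$ of a retained measure. Set $\hat k_\epsilon=0$ if none is retained.

## 4. Theoretical properties

All limits are as $n\to\infty$, and configurations may depend on $n$. Proofs are in the appendices.

**Theorem 4.1.** *Uniformly over $\mathcal M$, $P(\hat k_\epsilon>k_0)\to0$. Uniformly over the models in $\mathcal M$ whose configuration has $\mathcal I\ge n^{5\epsilon}$, $P(\hat k_\epsilon=k_0)\to1$.*

For a configuration $T$, let $\delta=1-\omega_1$, and let $g$ be the smallest gap in the list $0,\omega_k,\dots,\omega_1,1$. Call $T$ *regular* if $2k\le M_n$ and, for some fixed $c_0>0$,

$$
n\delta^3\min_iw_i\ge n^{c_0},\qquad \omega_k\ge n^{-o(1)}\omega_1,\qquad g\ge n^{-o(1)}\omega_1\delta. \tag{6}
$$

Regularity implies $n\min_iw_i/(k\log p)\to\infty$, the population counterpart of the signal condition of Wu *et al.* (2021).

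The neighbourhood $\mathcal N(T)$ consists of the models in $\mathcal M$ with $k_0=k$ whose configuration satisfies

$$|\omega_i'-\omega_i|\le g/(4k),\qquad 1/2\le w_i'/w_i\le2\qquad(i\le k).$$

The directions and the inactive spikes are unrestricted. The error in certifying more than $K$ components is

$$
\mathcal R(T,K)=\inf_{\hat k}\Big\{\sup_{\mathcal M:\,k_0\le K}P(\hat k>K)+\sup_{\mathcal N(T)}P(\hat k\le K)\Big\}.
$$

The estimator may depend on $T$. Ignoring the data gives error one. Define $\mathcal R_0(T,K)$ by restricting both suprema to $\mathcal M_0$.

**Theorem 4.2.** *Fix $b<1$. If $T$ is regular, $\omega_1\le b$ and $\mathcal I(T)\to0$, then $\mathcal R(T,k-1)\to1$ and $\liminf\mathcal R_0(T,k-1)>0$.*

Thus, for regular configurations bounded away from the threshold, (4) is the correct identifiability condition up to an arbitrarily small power of $n$. The next two theorems are the main results.

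**Theorem 4.3.** *Fix $b,\gamma\in(0,1)$ and let $K_b=\log n/\{4\mu(b)\}$.*

*(a) For $1\le k\le(1-\gamma)K_b$ there is a regular $T$ with $k$ components, $\omega_1\le b$ and $w_i=1/(2k)$, such that for small fixed $\epsilon$ the estimator $\hat k_\epsilon$ is uniformly consistent on $\mathcal N(T)$. In particular $\mathcal R(T,k-1)\to0$.*

*(b) For every regular $T$ with $\omega_1\le b$, and integers $k>K\ge(1+\gamma)K_b$,*
$$\mathcal R(T,K)\to1\qquad\text{and}\qquad\liminf\mathcal R_0(T,k-1)>0.$$

**Theorem 4.4.** *Fix $\gamma\in(0,1)$ and let $K_*=(\log n)^2/(12\pi^2)$.*

*(a) There is a regular $T$ with $k\ge(1-\gamma)K_*$ and $w_i=1/(2k)$, such that for small fixed $\epsilon$ the estimator $\hat k_\epsilon$ is uniformly consistent on $\mathcal N(T)$. In particular $\mathcal R(T,k-1)\to0$.*

*(b) For every regular $T$, and integers $k>K\ge(1+\gamma)K_*$, we have $\mathcal R(T,K)\to1$.*

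Both lower bounds hold at every regular configuration, however favourable its spacing and however small its noise variance.

They also apply to fiducial and Bayesian probability functions on $k$, through their medians. Suppose that $\mathcal R(T,K)\to1$ and that such a function concentrates on the truth uniformly over $\mathcal N(T)$. Then along some sequence of models with $k_0\le K$, it puts at least half of its mass above $K$ with probability tending to one.

## 5. Examples

*Fixed eigenvalues.* Fix $k$, the weights, and distinct $\ell_i>1$, and let $p/n\to\infty$. Then $T$ is regular and $\mathcal I\asymp n(n/p)^{2k-1}$. The count is recovered if $n\ge p^{1-1/(2k)+a}$ for a fixed $a>0$. It cannot be certified if $n=o(p^{1-1/(2k)})$. For $k=1$ this is the familiar $\sqrt p$ boundary for detecting a dense signal (Ingster *et al.*, 2010).

*Equal spacing.* Let $\omega_i=b(k+1-i)/k$ and $w_i=1/(2k)$. Then

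$$\Pi_i\ge(b/k)^{k-1}(i-1)!\,(k-i)!\ge\{b/(2e)\}^{k-1}.$$

Hence $\hat k_\epsilon$, with $\epsilon<1/5$, is consistent under the growth condition $k=o(\log n)$ of Wu *et al.* (2021). By Theorem 4.3, this cannot be relaxed to $k=O(\log n)$, even for top-down models. For $b=1/\sqrt2$ we have $\mu(b)=\pi/2$, so the best spacing reaches $\log n/(2\pi)$.

## 6. Conclusion

This paper determined, to first order, how many weak components can be certified at regular configurations of the Gaussian model (1). The answer is a multiple of $\log n$ away from the spectral threshold, and $(\log n)^2/(12\pi^2)$ when the strengths may approach it.

The lower bounds do not cover active strengths within $n^{-1/3+o(1)}$ of the threshold. Theorem 4.4(b) uses inactive spikes, and we do not claim it for $\mathcal M_0$. We have not addressed the efficient computation of $\hat k_\epsilon$.

## References

Abi Younes, C., Ding, X. and Trogdon, T. (2025) A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices. arXiv:2504.03066.

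Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018) Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics*, **46**, 1050–1076.

Baik, J., Ben Arous, G. and Péché, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, **33**, 1643–1697.

Beckermann, B., Bisch, J. and Luce, R. (2021) On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014) Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, **19**, no. 33.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016) On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, **164**, 459–552.

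Helland, I. S. (1990) Partial least squares regression and statistical models. *Scandinavian Journal of Statistics*, **17**, 97–114.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010) Detection boundary in sparse regression. *Electronic Journal of Statistics*, **4**, 1476–1526.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lehto, O. and Virtanen, K. I. (1973) *Quasiconformal Mappings in the Plane*, 2nd ed. Springer.

Li, J., Lu, Y., Mo, Y. and Chen, J. (2025) Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096.

Newman, D. J. (1964) Rational approximation to $|x|$. *Michigan Mathematical Journal*, **11**, 11–14.

Noiry, N. (2021) Spectral measures of spiked random matrices. *Journal of Theoretical Probability*, **34**, 923–952.

Onatski, A., Moreira, M. J. and Hallin, M. (2014) Signal detection in high dimension: the multispiked case. *Annals of Statistics*, **42**, 225–254.

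Paul, D. (2007) Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, **17**, 1617–1642.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18**, no. 82.

Tsuji, M. (1959) *Potential Theory in Modern Function Theory*. Maruzen.

Verzelen, N. and Gassiat, E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, **24**, 3683–3710.

Wu, S., Hannig, J. and Lee, T. C. M. (2021) Uncertainty quantification for principal component regression. *Electronic Journal of Statistics*, **15**, 2157–2178.

## Appendix A: Proof of Theorem 4.1

Throughout the appendices, $n$ is large and $c,C>0$ are constants that may change between lines. A subscript $b$ indicates dependence on $b$.

We record three estimates. First, if the eigenvalues of a symmetric $n\times n$ matrix satisfy (3), integration by parts gives

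$$\Big|\sum_jf(l_j)-n\int f\,dF\Big|\le n^\epsilon\int_I|f'| \tag{7}$$

for any interval $I$ containing its spectrum and the support of $F$.

Second, let $\zeta,\zeta'$ be independent standard Gaussian vectors and $A$ a fixed matrix. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$|\zeta^TA\zeta-\operatorname{tr}A|+|\zeta^TA\zeta'|\le n^{\epsilon/2}\|A\|_F \tag{8}$$

except with probability $C\exp(-cn^{\epsilon/2})$.

Third, let $|t|\le t_n$ and $\kappa=1-|t|$, so that $n\kappa^3\ge n^{3\epsilon}$. Suppose $G'$ satisfies (3) and has spectrum within $\kappa^2/2$ of the support of $F$. Then $A(t)=\{tz(t)I-tG'\}^{-1}$ satisfies

$$
\|A\|\le2\kappa^{-2},\qquad \|A\|_F^2\le Cn/\kappa,\qquad \Big|\frac{\operatorname{tr}A}n-\frac\tau{\tau+t}\Big|\le C(n\kappa)^{-1/2}. \tag{9}
$$

Indeed, $|t\{z(t)-z(e^{\mathrm i\theta})\}|=|1-te^{\mathrm i\theta}||1-te^{-\mathrm i\theta}|\ge\kappa^2$, which gives the first bound. On the enlarged support, $f(l)=1/[t\{z(t)-l\}]$ therefore has variation at most $C\kappa^{-2}$, and $|f|^2$ has variation at most $C\kappa^{-4}$. The other two bounds follow from (2) and (7).

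Let $\mathcal X$ be the set of designs for which $G$ satisfies (3) and has spectrum in $[z(-t_n),z(t_n)]$.

**Lemma A.1.** *Uniformly over $\mathcal M$, with probability tending to one, $X\in\mathcal X$ and the true $\nu$ satisfies (5).*

*Proof.* Scale so that $\mathrm{Var}(y_1)=1$. Put $\omega_0=-1/\tau$ and $a=(\sigma,a_1,\dots,a_m)^T$. Let $Z$ have columns $u/\sqrt n$ and $Xv_i/\sqrt{n\ell_i}$. Then

$$y=\sqrt n\,Za,\qquad G=G_0+ZDZ^T,\qquad D=\operatorname{diag}(\omega_i+\tau^{-1})_{i=0}^m.$$

Here $\sqrt{np}\,G_0$ is white Wishart with $p-m$ degrees of freedom, and $Z$ is independent of $G_0$ with i.i.d. $N(0,1/n)$ entries.

Apply Theorem 2.1 with $\epsilon/2$. By interlacing, both $G_0$ and $G$ satisfy (3) with probability tending to one. Replacing $p$ by $p-m$ moves the spectral edges by $O(m/n)$, so the spectrum of $G_0$ is also within $n^{-2/3+\epsilon}$ of the support of $F$. Thus (9) holds for $G'=G_0$.

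Apply (8) to the entries of $Z^TAZ$ on an $n^{-3}$-net of the disc $|t|\le t_n$. Since $\|dA/dt\|\le Cn^2$, we obtain, with probability tending to one and for all $|t|\le t_n$,

$$\Big\|Z^TAZ-\frac{\tau}{\tau+t}I\Big\|\le n^\epsilon(n\kappa)^{-1/2}.$$

Since $\tau\ge\sqrt2$, it follows that

$$(Z^TAZ)^{-1}-tD=\operatorname{diag}(1-\omega_it)+E,\qquad \|E\|\le Cn^\epsilon(n\kappa)^{-1/2}=o(\kappa).$$

This matrix is invertible because $|1-\omega_it|\ge\kappa$. By the Woodbury identity, $tz(t)I-tG$ is invertible and

$$Z^T\{tz(t)I-tG\}^{-1}Z=\{\operatorname{diag}(1-\omega_it)+E\}^{-1}.$$

Removing $E$ changes the right side by at most $Cn^{\epsilon-1/2}\kappa^{-5/2}$ in norm. Take the quadratic form at $a$ and divide by $\|y\|^2/n=1+O(n^{\epsilon-1/2})$ to obtain (5).

Invertibility for $0<t\le t_n$ excludes eigenvalues of $G$ above $z(t_n)$. The lower spectral bound follows from $G\succeq G_0$. ∎

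*Proof of Theorem 4.1.* On the event of Lemma A.1, $\hat k_\epsilon\le k_0$. Write $k=k_0$, list only the active strengths, and assume $\mathcal I\ge n^{5\epsilon}$. Suppose a retained measure $\tilde\nu$ has fewer than $k$ atoms $\tilde\omega_j$ in $(0,1]$. Define

$$
q(\zeta)=\frac{\prod_j(\zeta-\tilde\omega_j)}{\prod_{i\le k}(1-\omega_i\zeta)},\qquad \Psi(\zeta)=(\zeta+\tau^{-1})(1-\omega_1\zeta)^{5/2}q(\zeta)^2.
$$

The function $\Psi$ is analytic off $[1/\omega_1,\infty)$ and vanishes on the support of $\tilde\nu$ and at $-1/\tau$.

Let $\Gamma$ be the boundary of the convex set $\{t:24k(1-|t|)\ge|1-t|+\delta\}$. It encloses $[0,\omega_1]$. Since $4n\delta^3\ge\mathcal I\ge n^{5\epsilon}$, we have $1/2\le|t|\le t_n$ on $\Gamma$. Cauchy's formula in the variable $\zeta=1/t$ gives

$$
\sum_{i\le k}w_i\Psi(\omega_i)=\frac1{2\pi\mathrm i}\oint_\Gamma\{\phi_\nu(t)-\phi_{\tilde\nu}(t)\}\Psi(1/t)\frac{dt}t. \tag{10}
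$$

For $0\le\omega\le1$ and $|t|\le1$,

$$(|1-t|+1-\omega)/3\le|1-\omega t|\le|1-t|+1-\omega. \tag{11}$$

Put $\psi_j(t)=(t-\omega_j)/(1-\omega_jt)$. On $\Gamma$,

$$1-|\psi_j(t)|^2=\frac{(1-\omega_j^2)(1-|t|^2)}{|1-\omega_jt|^2}\le\frac{4(1-|t|)}{|1-\omega_jt|}\le\frac1{2k},$$

so $\prod_j|\psi_j(t)|^2\ge1/2$. Lagrange interpolation gives

$$q(\zeta)=\sum_iq(\omega_i)\frac{1-\omega_i^2}{1-\omega_i\zeta}\prod_{j\ne i}\frac{\psi_j(\zeta)}{\psi_j(\omega_i)}.$$

Using $\psi_j(1/t)=1/\psi_j(t)$ and Cauchy–Schwarz, we get on $\Gamma$

$$|q(1/t)|^2\le Ck\sum_i\frac{q(\omega_i)^2(1-\omega_i)^2}{\Pi_i^2\,|1-\omega_it|^2}.$$

Also $|1-\omega_1/t|\le48k(1-|t|)$ on $\Gamma$. By convexity, the part of $\Gamma$ within distance $r$ of $1$ has length at most $2\pi r$. Together with (11), this gives $\oint_\Gamma|1-\omega_it|^{-2}|dt|\le C/(1-\omega_i)$.

Substitute these bounds and (5) into (10), and use $1-\omega_1\omega_i\geq1-\omega_i$ on the left:

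$$
\sum_iw_i(\omega_i+\tau^{-1})(1-\omega_i)^{5/2}q(\omega_i)^2\le Ck^{7/2}n^{2\epsilon-1/2}\sum_i\frac{1-\omega_i}{\Pi_i^2}q(\omega_i)^2.
$$

The $q(\omega_i)$ are not all zero. Hence $\mathcal I\le Ck^7n^{4\epsilon}<n^{5\epsilon}$, a contradiction. ∎

## Appendix B: Proof of Theorem 4.2

Fix a regular configuration, write $\bar\omega=1-\delta$ for its largest strength, and put

$$\epsilon=c_0/10,\qquad \eta=n^{2\epsilon}(n\delta^3)^{-1/2}\le n^{-3\epsilon}.$$

Define $t_n$ and $\mathcal X$ with this $\epsilon$. In the next two lemmas, the listed strengths are arbitrary points between the smallest and largest strengths of that configuration. Write $z_i=z(\omega_i)$.

A *profile* with $k$ components is a function

$$h(l)=\sigma^2+\sum_{i\le k}\frac{w_i}{\tau\omega_i}\,\frac l{z_i-l},\qquad \sigma>0,\quad w_i>0. \tag{12}$$

No normalization is imposed in general. The profile of a configuration has $\sigma^2=1-\sum_iw_i$.

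**Lemma B.1.** *Take strengths $\omega_1,\dots,\omega_m$ with $m\le M_n$, and a profile $h$ that uses the first $k$ of them. Let $Q$ be the law under which $y\mid X\sim N(0,h(G))$ and $X$ has density proportional to*

$$1_{\mathcal X}(X)\,e^{-\|X\|_F^2/2}\prod_{i\le m}\det(z_iI-G)^{-1/2}. \tag{13}$$

*There is a prior on models in $\mathcal M$ with $m$ spikes, $k$ of them active, whose mixture law is within $o(1)$ of $Q$ in total variation. Its strengths are within $C\eta\bar\omega\delta$ of the listed ones. If $h$ is the profile of the fixed regular configuration $T$, the prior is concentrated on $\mathcal N(T)$.*

Factors of the form in (13) also occur in the likelihood ratio approximations of Onatski *et al.* (2014).

*Proof. Step 1: the prior.* Put $\theta_i=1-1/\ell_i$, $\bar\ell=1+\tau\bar\omega\le2\tau$ and $e_n=\eta\bar\omega\delta/\bar\ell$. Let $B=(B_1,B_2)$ be a $p\times m$ matrix with columns $b_i$, the first $k$ of which form $B_1$.

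As reference measure, use Lebesgue measure for $B_1$ and then, for each column of $B_2$, Lebesgue measure on the orthogonal complement of the columns of $B_1$. Restrict $B$ to

$$\mathcal G=\{\|B^TB-\operatorname{diag}(\theta_i)\|\le e_n\}$$

and give it density proportional to

$$\det(I-B^TB)^{-n/2}\det(B_1^TB_1)^{-(m-k)/2}\exp\Big(-\frac{\sqrt{np}}2\sum_iz_i\|b_i\|^2\Big).$$

The associated model has noise variance $\sigma^2$ and

$$\Sigma=(I-BB^T)^{-1},\qquad \beta=\sum_{i\le k}\{w_i/(\tau\omega_i)\}^{1/2}b_i.$$

By (6), $e_n=o(\theta_i)$ and $e_n=o(1-\theta_i)$, uniformly in $i$. The map $\theta\mapsto\omega=\theta/\{\tau(1-\theta)\}$ has derivative $\ell^2/\tau$. Weyl's inequality therefore places the actual strengths $\omega_i'$ in $(0,1)$ and within $C\eta\bar\omega\delta$ of the $\omega_i$.

The column space of $B_1$ is invariant under $\Sigma$ and contains $\beta$. The two diagonal blocks of $B^TB$ have a joint density. Hence, almost surely, the strengths are distinct and exactly $k$ are active.

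Now let $h$ be the profile of $T$. The gaps between $\theta_1,\dots,\theta_k$ are at least $g/(2\bar\ell)$. By the Davis–Kahan theorem and (6), the eigenvector matrix $O$ of $B_1^TB_1$ can be chosen with $\|O-I\|\le\eta n^{o(1)}$. The coefficients in (1) are

$$a_i'=\sum_jO_{ji}(w_j\omega_i'/\omega_j)^{1/2},$$

so $|a_i'-\sqrt{w_i}|\le\eta n^{o(1)}$. Since $\eta/\sqrt{w_i}\le n^{-3\epsilon}$ and $\eta\bar\omega\delta=o(g/k)$, the model belongs to $\mathcal N(T)$.

*Step 2: integrating out $B_2$.* By Lemma A.1, restricting the mixture to $\mathcal X$ costs $o(1)$. On $\mathcal X$, the matrices

$$\Lambda_i=(\sqrt{np}\,z_iI-X^TX)^{-1}$$

are positive definite, because $z_i-z(1)\ge\delta^2$ and $z(t_n)-z(1)=o(\delta^2)$.

The first determinant in the prior cancels the determinant in the likelihood of $X$. The integral of $\exp(-b_j^T\Lambda_j^{-1}b_j/2)$ over the complement of $B_1$ is proportional to

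$$\{\det\Lambda_j\,\det(B_1^TB_1)/\det(B_1^T\Lambda_jB_1)\}^{1/2}.$$

Hence the density of $(X,B_1)$ is proportional to the product of three factors: (13), the density of independent $b_i\sim N(0,\Lambda_i)$ for $i\le k$, and

$$W=P(\mathcal G\mid B_1)\prod_{j>k}\det(B_1^T\Lambda_jB_1)^{-1/2}.$$

In this probability, the $b_j$ with $j>k$ are independent $N(0,\Lambda_j)$ vectors conditioned on $B_1^Tb_j=0$.

We will find a constant $W_0$, independent of $X$, such that $E|W/W_0-1|\to0$ under the Gaussian law of $B_1$, uniformly on $\mathcal X$. This allows $W$ to be dropped at a cost of $o(1)$ in total variation. After that, $X$ has density (13), and $y=X\beta+\sigma u$ is conditionally Gaussian. Its covariance is $h(G)$, since $X\Lambda_iX^T=G(z_iI-G)^{-1}$.

*Step 3: the weight is nearly constant.* With $A(t)$ formed from $G$,

$$
\sqrt{np}\operatorname{tr}\Lambda_i=\frac{p-n}{z_i}+\omega_i\operatorname{tr}A(\omega_i),\qquad np\|\Lambda_i\|_F^2=\frac{p-n}{z_i^2}+\omega_i^2\|A(\omega_i)\|_F^2.
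$$

Note that $z_i\ge\ell_i/\omega_i$ and $(\tau-\tau^{-1})/z_i+\omega_i/(\tau+\omega_i)=\theta_i$. Thus (9) gives

$$|\operatorname{tr}\Lambda_i-\theta_i|+\|\Lambda_i\|_F\le C(n\delta)^{-1/2}\omega_i/\ell_i\le Cn^{-2\epsilon}e_n.$$

Conditioning on $B_1^Tb_j=0$ decreases the covariance by a positive semidefinite matrix of rank $k$, and so changes its trace by at most $k\|\Lambda_j\|_F$. Apply (8) to the entries of both blocks of $B^TB$. Outside a set of $B_1$ of probability $Cm^2\exp(-cn^{\epsilon/2})$, we obtain $P(\mathcal G\mid B_1)=1-o(1)$.

Next, the eigenvalues of $\Lambda_i\Lambda_j$ are the values of the increasing function $\{np(z_i-l)(z_j-l)\}^{-1}$ at zero and at the eigenvalues of $G$. This function varies by a bounded factor on $[z(1)-\delta^2,z(t_n)]$. By (3), that interval contains at least $cn\delta^3$ eigenvalues. The value of the function at $z(t_n)$ is therefore at most $C\operatorname{tr}(\Lambda_i\Lambda_j)/(n\delta^3)$.

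By (7), there are then constants $d_{ij}$, independent of $X$, with

$$\operatorname{tr}(\Lambda_i\Lambda_j)=d_{ij}\{1+O(\eta)\},\qquad \|\Lambda_i\Lambda_j\|_F\le Cd_{ij}(n\delta^3)^{-1/2}.$$

For each $j>k$, apply (8) to the inner products of the independent vectors $d_{ij}^{-1/2}\Lambda_j^{1/2}b_i$, $i\le k$. Their Gram matrix is $I+O(\eta)$ entrywise. Consequently,

$$W=\{1+o(1)\}W_0,\qquad W_0=\prod_{i\le k<j}d_{ij}^{-1/2},$$

except with probability $Cm^3\exp(-cn^{\epsilon/2})$.

Finally, whenever $W>0$ we have $B_1^TB_1\succeq\operatorname{diag}(\theta_i)_{i\le k}/2$. Also $\Lambda_j\succeq n^{-C}\|\Lambda_j\|I$ and $d_{ij}\le C\theta_i\|\Lambda_j\|$. Thus $W\le n^{Cm^2}W_0$ everywhere. Since $m=n^{o(1)}$, the exceptional set contributes $o(1)$ to $E|W/W_0-1|$. ∎

We next remove a component from a profile. Put

$$
x=\frac{z(1)-l}{l-z(-1)},\qquad r_i=\frac{1-\omega_i}{1+\omega_i},\qquad s_i=r_i^2,\qquad s_0=\Big(\frac{\tau+1}{\tau-1}\Big)^2\le34.
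$$

Then $\rho_{ij}:=\rho(\omega_i,\omega_j)=|r_i-r_j|/(r_i+r_j)$. Substitution in (12) gives

$$
h=\sigma^2+\sum_i\chi_i\frac{x+s_0}{x+s_i}=h_\infty+\sum_i\frac{\alpha_i}{x+s_i}, \tag{14}
$$

where $\chi_i=w_i(1-\tau^{-1})^2/(1+\omega_i)^2$, $\alpha_i=\chi_i(s_0-s_i)$ and $h_\infty$ is constant. Conversely, a function of the last form with $\alpha_i>0$ and $0<s_i<1$ is a profile if its value at $x=-s_0$ is positive. That value is $\sigma^2$.

Let $\varsigma=(1-t_n)/(1+t_n)$, so that $M_n\varsigma=o(\min_ir_i)$. For $l\in[z(-t_n),z(t_n)]$, either $x\ge-\varsigma^2$ or $x\le-\varsigma^{-2}$, with $x=\infty$ understood as a limit. On this range, $(x+s_0)/(x+s_i)\ge1/2$ and $|x+s_0|\ge s_0-s_i$. Hence

$$h\ge c\Big(\sigma^2+\sum_iw_i\Big),\qquad h\ge\frac{\alpha_i}{|x+s_i|}. \tag{15}$$

The following lemma adapts Gonchar's error formula for rational interpolation of Markov functions; see equations (2.3)–(2.4) of Beckermann *et al.* (2021).

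**Lemma B.2.** *Let $h$ have $k\le M_n$ distinct strengths. For each $i$ and each $J\subset\{1,\dots,k\}\setminus\{i\}$, there is a profile $\tilde h$ whose $k-1$ strengths interlace those of $h$, such that on $[z(-t_n),z(t_n)]$*

$$
|h-\tilde h|\le\frac{4\alpha_i}{|x+s_i|}\prod_{j\notin J\cup\{i\}}\rho_{ij}^2\ \prod_{j\in J}\Big(\frac{s_i-s_j}{x+s_j}\Big)^2. \tag{16}
$$

*Proof.* Write $\prod'$ for a product over $j\notin J\cup\{i\}$. Define a polynomial $P$ by

$$2P(r^2)=\prod\nolimits'(r+r_j)^4+\prod\nolimits'(r-r_j)^4.$$

It has degree at most $2k-2$ and is positive on $(0,\infty)$. Let $\alpha$ put mass $\alpha_j$ at $s_j$. Gaussian quadrature for $d\alpha/P$ gives a positive measure $\tilde\alpha$ with $k-1$ interlacing atoms such that $\int(f/P)\,d(\alpha-\tilde\alpha)=0$ whenever $\deg f\le2k-3$. For $k=1$ take $\tilde\alpha=0$. Set $\tilde h=h_\infty+\int(x+s)^{-1}d\tilde\alpha(s)$.

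For a real polynomial $q$ of degree at most $k-1$, take $f(s)=\{q(-x)^2P(s)-P(-x)q(s)^2\}/(s+x)$. This gives

$$q(-x)^2(h-\tilde h)=P(-x)\int\frac{q(s)^2}{P(s)}\frac{d(\alpha-\tilde\alpha)(s)}{s+x}. \tag{17}$$

On the stated range of $x$, and at $x=-s_0$, the sign of $s+x$ is the same at all atoms. Choosing $q$ to vanish at the atoms of $\tilde\alpha$ shows that $h-\tilde h$ has the sign of $P(-x)(s+x)$. At $x=-s_0$ we get $\tilde h\ge h=\sigma^2$, so $\tilde h$ is a profile.

The same sign information shows that, for any $q$, dropping $\tilde\alpha$ from (17) can only increase the absolute value of its right side. Taking $q(s)=\prod_{j\ne i}(s-s_j)$ yields

$$|h-\tilde h|\le\frac{|P(-x)|}{q(-x)^2}\,\frac{q(s_i)^2}{P(s_i)}\,\frac{\alpha_i}{|x+s_i|}.$$

Now $P(s_i)\ge\frac12\prod'(r_i+r_j)^4$. For $x\ge0$, taking $r$ imaginary gives $|P(-x)|\le\prod'(x+s_j)^2$. For $x=-r^2$ with $0\le r\le\varsigma$ or $r\ge1/\varsigma$, the same bound holds with the extra factor $\prod'\{(r+r_j)/(r-r_j)\}^2\le2$. This proves (16). ∎

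Define

$$d(h,\tilde h)^2=\sup_{X\in\mathcal X}\sum_{j\le n}\{1-\tilde h(l_j)/h(l_j)\}^2.$$

If $d(h,\tilde h)\le1/2$, Pinsker's inequality bounds the total variation between $N(0,h(G))$ and $N(0,\tilde h(G))$ by $d(h,\tilde h)$ on $\mathcal X$.

*Proof of Theorem 4.2.* Let $h$ be the profile of $T$. Apply Lemma B.2 with $J=\emptyset$ and the index $i$ that minimizes (4). We have $h\ge c$, $|x+s_i|\ge c_b$ and $\alpha_i\le Cw_i(\omega_i+\tau^{-1})$. Therefore $d(h,\tilde h)^2\le C_b\mathcal I(T)\to0$.

**Case 1: the class $\mathcal M$.** Pool the $2k-1$ strengths of $h$ and $\tilde h$. Apply Lemma B.1 to this list twice, once with each profile active. The design law (13) is the same both times, so the two mixtures are at total variation distance $o(1)$. One is concentrated on $\mathcal N(T)$ and the other on models with $k_0=k-1$. The two errors of any test sum to at least one minus this distance. Hence $\mathcal R(T,k-1)\to1$.

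**Case 2: the class $\mathcal M_0$.** Apply Lemma B.1 to each profile without inactive spikes, giving laws $Q$ and $\tilde Q$. On $\mathcal X$, the ratio of their design densities is a constant times $e^{-S/2}$, where

$$S=\operatorname{tr}f(G),\qquad f(l)=\sum_{i\le k}\log(z_i-l)-\sum_{j<k}\log(\tilde z_j-l).$$

By interlacing, $f'$ is an alternating sum, so $|f'(l)|\le1/(z_1-l)\le C_b$ for $l\le z(t_n)$. Extend $f$ linearly beyond that point. Under any model in $\mathcal M$, the Gaussian Poincaré inequality gives

$$\mathrm{Var}(S)\le\frac4{np}E\|f'(G)X\Sigma^{1/2}\|_F^2\le C_b\frac{\operatorname{tr}\Sigma^2}p\le C_b.$$

By the decomposition of $G$ in Lemma A.1, changing one strength by $s$ changes $ES$ by at most $C_b|s|$. Pad the shorter list of strengths with a zero. By interlacing, the sorted strengths of any two models drawn from our priors differ by at most $1+o(1)$ in total. Thus, for one constant $S_0$, both mixtures satisfy $E(S-S_0)^2\le C_b$.

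For large $C_b'$, the event $\mathcal X\cap\{|S-S_0|\le C_b'\}$ therefore has probability at least $1/2$ under both $Q$ and $\tilde Q$. On this event the design density ratio varies by a bounded factor and has average in $[1/2,2]$, so it is bounded below. Hence the two design laws have total variation distance at most $1-c_b$. The conditional laws of $y$ differ by $o(1)$, which gives $\mathcal R_0(T,k-1)\ge c_b-o(1)$. ∎

## Appendix C: Proofs of Theorems 4.3 and 4.4

We begin with a reduction for each part.

For part (a), it suffices to find a regular $T$ with $\mathcal I(T)\ge n^c$. Within $\mathcal N(T)$, the numerator and denominator of each $\rho_{ij}$ change by a relative amount at most $1/(2k)$. The remaining factors in (4) change by bounded factors. Thus $\mathcal I\ge c\,\mathcal I(T)$ throughout $\mathcal N(T)$, and Theorem 4.1 applies for small $\epsilon$.

For $\mathcal R(T,K)\to1$, it suffices to prove the following property.

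> (P) For every profile with more than $K$ and at most $k$ distinct strengths in $[\omega_k,\omega_1]$, Lemma B.2 removes one component with $d(h,\tilde h)\le n^{-c}$.

Interlacing keeps the new strengths in the same interval, so (P) can be iterated from the profile of $T$ until $K$ components remain. There are at most $M_n$ steps, so the conditional law of $y$ changes by at most $M_nn^{-c}\to0$ in total variation. Pooling the $k+K\le M_n$ initial and final strengths, as in Case 1 above, gives $\mathcal R(T,K)\to1$.

*Proof of Theorem 4.3.* (a) Define $\omega_i$ by $\lambda_b[0,\omega_i]=(k+1-i)/k$. Since $\lambda_b(I)\le C_b|I|^{1/2}$ for intervals $I$, we have $g\ge c_bk^{-2}$, and $T$ is regular.

For $j\ne i$, consider the interval between $\omega_j$ and its neighbour in the direction of $\omega_i$. It has mass $1/k$, and on it $-\log\rho(\omega_i,\cdot)\ge-\log\rho_{ij}$. These intervals do not overlap, so Theorem 2.2(i) gives $-\log\Pi_i\le k\mu(b)$. Hence

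$$\mathcal I(T)\ge c_bk^{-6}ne^{-4k\mu(b)}\ge c_bk^{-6}n^\gamma.$$

(b) By Theorem 2.2(ii), any list of more than $K$ strengths in $[0,b]$ has an index $i$ with

$$\Pi_i^4\le\exp[-4K\{\mu(b)-o(1)\}]\le n^{-1-\gamma/2}.$$

With $J=\emptyset$, (15) and (16) give $d(h,\tilde h)^2\le16n\Pi_i^4\le16n^{-\gamma/2}$. This proves (P). The same bound on $\Pi_i$ gives $\mathcal I(T)\to0$, so the claim about $\mathcal R_0$ follows from Theorem 4.2. ∎

*Proof of Theorem 4.4.* Use the coordinates $\xi_i=-\log r_i$. Then

$$\omega_i=\tanh(\xi_i/2),\qquad 1-\omega_i\ge e^{-\xi_i},\qquad \rho_{ij}=\tanh(|\xi_i-\xi_j|/2).$$

(a) We cluster the strengths exponentially near the threshold, a device that goes back to Newman (1964) in rational approximation. Put $\vartheta=1-\gamma/2$ and

$$D(\xi)=\frac{\vartheta\log n-3\xi}{2\pi^2},\qquad 1\le\xi\le\frac{\vartheta\log n}3.$$

Place a point wherever $\int_1^\xi D$ is a positive integer. There are $k=\{\vartheta^2+o(1)\}K_*\ge(1-\gamma)K_*$ points, with spacing at least $1/\log n$. Also $\delta\ge n^{-\vartheta/3}$, $\omega_k\ge\tanh(1/2)$ and $g\ge c\delta/\log n$. Thus $T$ is regular.

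Let $U(\xi)=-\log\tanh(|\xi|/2)=2\sum_{j\text{ odd}}e^{-j|\xi|}/j$. Then $\int_{\mathbb R}U=\pi^2/2$ and $\int_{\mathbb R}|\xi|U(\xi)\,d\xi<\infty$. The comparison with neighbouring intervals used above gives

$$-\log\Pi_i\le\int U(\xi-\xi_i)D(\xi)\,d\xi\le\frac{\pi^2}2D(\xi_i)+C.$$

Therefore $\Pi_i^4\ge cn^{-\vartheta}e^{3\xi_i}$, and $\mathcal I(T)\ge ck^{-2}n^{\gamma/2}$.

(b) We verify (P). By (6), all the $\xi_i$ lie in $[0,\frac13\log n]$. Fix $L$ with $(2+4\pi^2)/L<\gamma$. Consider the windows $[\xi,\xi+L)$ for $\xi=0,L,2L,\dots$ up to $\frac13\log n$, and put

$$N_\xi=\frac{L+2}{2\pi^2}(\log n-3\xi)+\log n.$$

These numbers sum to $\{1+(2+4\pi^2)/L+o(1)\}K_*<K$. Some window therefore contains $N\ge N_\xi$ points. Let $j_*$ index the point in that window with the largest $s_j$, and write $s_*=s_{j_*}\le e^{-2\xi}$.

The distance $\rho$ is invariant under translation of the $\xi_i$, so the window is congruent to the range of strengths $[0,\tanh(L/2))$. By Theorem 2.2(iii),

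$$\mu\{\tanh(L/2)\}=\frac{\pi^2}{2\mu(e^{-L})}>\frac{\pi^2}{2(L+2)}.$$

Apply Theorem 2.2(ii) to the other $N-1$ points in the window, and bound the factors from outside the window by one. For some $i\ne j_*$ in the window,

$$
\prod_{j\ne i,j_*}\rho_{ij}^4\le\exp\Big\{-\frac{2\pi^2(N-2)}{L+2}\Big\}\le C\,\frac{e^{3\xi}}n\,n^{-2\pi^2/(L+2)}. \tag{18}
$$

Use Lemma B.2 with $J=\{j_*\}$. Since $s_i\le s_*$, (15) and (16) give

$$(1-\tilde h/h)^2\le16\Big(\frac{s_*}{x+s_*}\Big)^4\prod_{j\ne i,j_*}\rho_{ij}^4.$$

As a function of $l\in[z(-t_n),z(t_n)]$, the factor $\{s_*/(x+s_*)\}^4$ has variation at most $C$. The density of $F$ gives $F\{l:x(l)\le s\}\le Cs^{3/2}$ for $s>0$. By (7), on $\mathcal X$,

$$\sum_{j\le n}\Big(\frac{s_*}{x(l_j)+s_*}\Big)^4\le Cns_*^{3/2}+Cn^\epsilon\le Cne^{-3\xi},$$

where we used $ns_*^{3/2}\ge n\delta^3/8\ge n^\epsilon$. Combining this with (18) gives $d(h,\tilde h)^2\le Cn^{-2\pi^2/(L+2)}$, which proves (P). ∎
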